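\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{assumption}[proposition]{Assumption}
\newtheorem{remark}[proposition]{Remark}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Ec}{\mathcal{E}}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}
\title{A Dual Method of Order $3/2$ for Dynamic Risk\\ in Smooth Elliptic Diffusions,\\ and an Order Barrier for Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a monotone time discretization of order $3/2$ for risk measures defined by backward stochastic differential equations. The driver may be any convex Lipschitz function of $z$, and the terminal cost any Lipschitz function of the state. The diffusion is uniformly elliptic, its coefficients are time-independent and bounded with all their derivatives, and its transition operators are applied exactly. As in the dual method of Ruszczy\'nski and Yao, whose error bound is $O(N^{-1/2})$, each of the $N$ steps requires one vector optimization per state, and coherence and time consistency are preserved. By placing the dual decision in the middle of each step of a graded grid, we reduce the error to $O(N^{-3/2})$. The same bound holds for the optimal value in risk-averse control of the drift. We also prove a matching barrier. For constant coefficients and every nonlinear coherent driver, any method that alternates diffusion with $N$ dual steps, with arbitrary deterministic dates and weights, has worst-case error at least $c_0N^{-3/2}$ over $1$-Lipschitz costs.
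\end{abstract}

\section*{Introduction}

This paper studies how accurately a continuous-time risk measure can be computed by a scheme which is itself a time-consistent risk measure. We consider measures given by backward stochastic differential equations (BSDE),
\begin{equation}\label{bsde}
Y_t=\Phi(X_T)+\int_t^T g(Z_s)\,ds-\int_t^T Z_s\,dW_s,\qquad \rho_{t,T}[\Phi(X_T)]=Y_t,
\end{equation}
where $X$ is a diffusion. Their central role was established by Coquet, Hu, M\'emin and Peng \cite{CHMP}; for their dual theory, see Barrieu and El Karoui \cite{BEK}. The measure is coherent when $g$ is convex and positively homogeneous. Such a driver is differentiable only if it is linear. Hence optimal dual controls may jump, and the value function need not have three continuous derivatives, however smooth the other data are.

For Lipschitz drivers, Zhang \cite{Zhang} and Bouchard and Touzi \cite{BT} proved that the Euler scheme has order $1/2$. Gobet and Labart \cite{GL} obtained order one, and Crisan and Manolarakis \cite{CM} and Chassagneux and Crisan \cite{CC} obtained higher orders. These improvements assume a smooth driver, and so exclude all nonlinear coherent measures.

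Ruszczy\'nski and Yao \cite{RY} required the discretization to retain the properties of a risk measure, monotonicity in particular. They kept the dual control constant on each of $N$ intervals and obtained the error bound $O(N^{-1/2})$. Related monotone approximations also have low proven orders. For piecewise-constant policies, in the wider setting of controlled and possibly degenerate volatility, Krylov \cite{Krylov} obtained order $1/6$ and Jakobsen, Picarelli and Reisinger \cite{JPR} order $1/4$; a risk-averse version of order $1/6$ is in \cite{RYc}. Bensoussan, Nguyen, Tran and Tu \cite{BNTT} split a viscous Hamilton--Jacobi equation, with a smooth uniformly convex Hamiltonian, into heat steps and first-order steps. They obtain order $1/5$ for Lipschitz data and $1/3$ for semiconcave data, with explicit dependence on the viscosity. Nakamura's monotone scheme \cite{Nak} has order one for smooth solutions. We know of no earlier monotone scheme with a proven order above one for a nonlinear coherent driver.

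A control fixed at the start of a step uses information that is, on average, half a step old. We balance this delay with an equal amount of anticipation: we diffuse for half a step, apply the whole dual control at once, and diffuse again. This leads to two results.

First, suppose the diffusion is uniformly elliptic, with time-independent coefficients that are bounded with all their derivatives, and its transitions are exact. Then the error on a quadratically graded grid is $O(N^{-3/2})$, for every convex Lipschitz $g$ and every Lipschitz $\Phi$ (Theorem \ref{t:main}). This asks more of the coefficients than \cite{RY} does, but it assumes nothing about the optimal control or its switching set. The theorem also covers the optimal value in risk-averse control of the drift, where the equation is of Isaacs type.

Second, for constant coefficients and each nonlinear coherent driver, no choice of $N$ deterministic decision dates and weights gives a better worst-case order (Theorem \ref{t:barrier}). The class in question contains the method of \cite{RY}, ours, and all multistage splittings into the same two flows with nonnegative coefficients. The exponent has a simple heuristic source: a step of length $\delta$ makes an error of size $\delta^2$ in a layer of width $\delta^{1/2}$ around the switching set.

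The symmetric arrangement of the steps is Strang's \cite{Strang}, and graded grids are a standard remedy for Lipschitz terminal data \cite{CM}. For deterministic control systems, Veliov \cite{Veliov} obtained orders above one without regularity of the optimal control. We turn one-sided bounds on second derivatives into integral bounds, a device familiar from Kato's inequality and from the $L^1$ theory of Lin and Tadmor \cite{LT}; here it is applied to the nonlinear term, in both space and time. Our barrier is a nonsmooth counterpart of Sheng's second-order barrier \cite{Sheng}. Its mechanism is related to the order reduction of Strang splitting at Dirichlet boundaries, for which see Einkemmer and Ostermann \cite{EO}.

Section \ref{s:problem} formulates the problem, and section \ref{s:method} the method. Section \ref{s:reg} derives the regularity that convexity provides. We estimate the local errors in section \ref{s:local} and add them up in section \ref{s:dp}. Section \ref{s:barrier} proves the lower bound, and section \ref{s:app} specializes the method to portfolio risk.

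\section{The Risk Evaluation Problem}\label{s:problem}

Let $W$ be a $d$-dimensional Brownian motion, and let the state in $\Rb^d$ follow
\[
dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x .
\]
Its generator is $L=b\cdot\nabla+\frac12\operatorname{tr}(\sigma\sigma^\top D^2)$, and its semigroup is $P_t$. We also allow a control with values $\alpha\in U$, which adds $\beta(x,\alpha)$ to the drift and incurs cost at the rate $c(x,\alpha)$. The risk of the total cost is then minimized. We speak of \emph{risk evaluation} when $\beta=0$ and $c=0$.

\begin{assumption}\label{a:main}\leavevmode
\begin{enumerate}
\item[\textup{(i)}] $U$ is a compact metric space. The functions $b,\sigma,\beta,c$ are continuous and bounded. They have bounded $x$-derivatives of every order, uniformly in $\alpha$.
\item[\textup{(ii)}] $\sigma\sigma^\top\ge\nu I$ for some $\nu>0$.
\item[\textup{(iii)}] $g:\Rb^d\to\Rb$ is convex and Lipschitz, and $g(0)=0$.
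\item[\textup{(iv)}] $\Phi$ is Lipschitz.
\end{enumerate}
\end{assumption}

This assumption is in force throughout. Our notation is as follows.
\begin{itemize}
\item $\|f\|$ is the supremum norm, $\Lip f$ the Lipschitz constant, and $[f]_{1/2}$ the $\frac12$-H\"older seminorm, all with respect to $x$.
\item $C$ denotes constants depending only on $d$, $T$, $\nu$, the bounds in (i), and upper bounds on $\Lip g$ and $\Lip\Phi$. We write $p\asymp q$ if $q/C\le p\le Cq$.
\end{itemize}

Let $u(t,x)$ be the optimal risk at the state $x$ when the \emph{remaining} time is $t$. It solves the risk-averse Hamilton--Jacobi--Bellman equation \cite[sec.~3]{RYc}:
\begin{gather}
\partial_tu=Lu+H(x,\nabla u),\qquad u(0)=\Phi,\label{hjb}\\
H(x,p)=\min_{\alpha\in U}\{c(x,\alpha)+\beta(x,\alpha)\cdot p\}+g(\sigma(x)^\top p).\notag
\end{gather}
We call $h(t)=H(\cdot,\nabla u(t))$ the \emph{risk rate}, and use the integral form
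\begin{equation}\label{mild}
u(t)=P_t\Phi+\int_0^tP_{t-s}h(s)\,ds .
\end{equation}
Lemma \ref{l:reg} constructs a classical solution with a bounded gradient. The usual verification argument, by It\^o's formula and comparison of BSDEs, identifies it with the optimal risk. In risk evaluation, $u(T,x)=\rho_{0,T}[\Phi(X_T)]$.

The transition density $p_t(x,y)$ is smooth and positive, and it solves both Kolmogorov equations. For $t\le 2T$, its derivatives of order $k$ in $(x,y)$ are bounded by $C_kt^{-(d+k)/2}\exp(-|x-y|^2/(C_kt))$; see \cite[Ch.~9]{Friedman}. Let $G_t$ be the convolution with the normal density of covariance $\kappa tI$. For a sufficiently large fixed $\kappa$, and $t\le2T$, we obtain
\begin{align}
|D^k\partial_t^mP_tf|&\le Ct^{-m-k/2}\,G_t|f|, && 0\le k+2m\le4,\label{k1}\\
\|D^k\partial_t^mP_tf\|&\le Ct^{1/2-m-k/2}\Lip f, && 1\le k+2m\le4,\label{k2}\\
|\nabla P_tf(x+y)|&\le Ct^{-1/2}\,G_t|f|(x), && |y|\le2Kt,\label{k3}
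\end{align}
where $K$ is the constant fixed in the next section. To get \eqref{k2} at a point $x$, apply \eqref{k1} to $f-f(x)$. For \eqref{k3}, use $|x+y-z|^2\ge\frac12|x-z|^2-|y|^2$. Note that $G_sG_t=G_{s+t}$, and that $G_s|f|\le(t/s)^{d/2}G_t|f|$ for $s\le t$.

We shall also use the singular Gronwall inequality \cite[Lemma 7.1.1]{Henry}: if an integrable $\varphi\ge0$ satisfies $\varphi(t)\le qt^{-1/2}+C\int_0^t(t-s)^{-1/2}\varphi(s)\,ds$ on a bounded interval, then $\varphi(t)\le C'qt^{-1/2}$ there.

\section{The Midpoint Dual Method}\label{s:method}

The conjugate function $g^*$ is nonnegative, its domain $A$ is bounded, and
\[
g(z)=\max_{a\in A}\{a\cdot z-g^*(a)\}.
\]
In the coherent case, $A=\partial g(0)$ and $g^*=0$ on $A$. For $\theta=(\alpha,a)\in U\times A$ we set
\[
V_\theta(x)=\beta(x,\alpha)+\sigma(x)a,\qquad c_\theta(x)=c(x,\alpha)-g^*(a),
\]
and we fix $K>0$ such that $\|V_\theta\|\le K$ for all $\theta$. The \emph{dual step} of weight $\delta$ is
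\begin{equation}\label{M}
M_\delta f(x)=\inf_{\alpha\in U}\sup_{a\in A}\big\{\delta c_\theta(\bar x)+f\big(x+\delta V_\theta(\bar x)\big)\big\},\qquad \bar x=x+\tfrac\delta2V_\theta(x).
\end{equation}
We use the grid $t_n=T(n/N)^2$. The interval $I_n=[t_{n-1},t_n]$ has length $\delta_n$ and midpoint $s_n$. The \emph{midpoint dual method} is the recursion
\begin{equation}\label{method}
\tilde u_0=\Phi,\qquad \tilde u_n=S_n\tilde u_{n-1},\qquad S_n=P_{\delta_n/2}\,M_{\delta_n}\,P_{\delta_n/2},\quad n=1,\dots,N.
\end{equation}
Adjacent half steps merge, so it consists of $N$ dual steps and $N+1$ expectations.

\begin{proposition}\label{p:coh}
Each $S_n$ preserves Lipschitz continuity, is monotone, and commutes with the addition of constants. In risk evaluation, $S_n$ is convex, and it is positively homogeneous whenever $g$ is.
\end{proposition}
\begin{proof}
For fixed $\theta$, the expression in braces in \eqref{M} is a nondecreasing affine function of $f$ which commutes with the addition of constants. It is linear if $c_\theta=0$. Its Lipschitz constant in $x$ is at most $(1+C\delta)\Lip f+C\delta$. Suprema, infima, and the operators $P_t$ preserve the first three properties. In risk evaluation the infimum is absent, which gives the other two.
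\end{proof}

Thus, for a coherent driver, risk evaluation by \eqref{method} is a composition of coherent one-step risk mappings. It is a time-consistent coherent risk measure in discrete time, for every $N$.

\section{Regularity of the Risk Rate}\label{s:reg}

The first estimates use only the Lipschitz continuity of $H$.

\begin{lemma}\label{l:reg}
Equation \eqref{mild} has a unique solution with a bounded continuous gradient for $t>0$. It solves \eqref{hjb} classically, and for $0<t\le t'\le T$,
\begin{gather}
\|\nabla u(t)\|\le C,\qquad \|D^2u(t)\|\le Ct^{-1/2},\qquad [D^2u(t)]_{1/2}\le Ct^{-3/4},\label{r1}\\
\|\partial_t\nabla u(t)\|+\Lip Lu(t)\le Ct^{-1},\label{r2}\\
\|\partial_t\nabla u(t')-\partial_t\nabla u(t)\|\le Ct^{-3/2}(t'-t)^{1/2}.\label{r3}
\end{gather}
\end{lemma}
\begin{proof}
We solve the equation on $(0,2T]$. The function $H$ is Lipschitz in $p$, $H(\cdot,0)$ is bounded, and $|H(x,p)-H(x',p)|\le C(1+|p|)|x-x'|$. Consider the iteration
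\[
z_0=0,\qquad z_{k+1}(t)=\nabla P_t\Phi+\int_0^t\nabla P_{t-s}H(\cdot,z_k(s))\,ds .
\]
By \eqref{k1}--\eqref{k2}, it is a contraction on bounded continuous vector fields in the norm $\sup_te^{-\lambda t}\|z(t)\|$, for large $\lambda$. This gives existence, uniqueness, and the bound on $\nabla u$. By \eqref{k2},
\[
\Lip z_{k+1}(t)\le Ct^{-1/2}+C\int_0^t(t-s)^{-1/2}\Lip z_k(s)\,ds .
\]
Gronwall's inequality, applied to $\max_{i\le k}\Lip z_i$, gives $\Lip z_k(t)\le Ct^{-1/2}$ for all $k$. Hence $\Lip h(t)\le Ct^{-1/2}$, and $u$ is a classical solution. Interpolation in \eqref{k2} yields $[D^2P_rf]_{1/2}\le Cr^{-3/4}\Lip f$. Now \eqref{r1} follows from \eqref{mild}, and \eqref{hjb} gives $\|\partial_tu(t)\|\le Ct^{-1/2}$.

For $0<\varepsilon\le T$, let $w(s)=(u(s+\varepsilon)-u(s))/\varepsilon$. Fix $t\le T$. Then $\|w(t/2)\|\le Ct^{-1/2}$, and for $t/2<s\le T$,
\begin{equation}\label{diffq}
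w(s)=P_{s-t/2}\,w(t/2)+\int_{t/2}^sP_{s-r}f(r)\,dr,\qquad\text{where } |f|\le C|\nabla w| .
\end{equation}
By \eqref{k1} and Gronwall's inequality, $\|\nabla w(s)\|\le Ct^{-1/2}(s-t/2)^{-1/2}$. Thus $\|\nabla w(t)\|\le C/t$. Since $t$ was arbitrary, $\|f(r)\|\le C/t$ in \eqref{diffq}.

Put $\eta=t'-t$. The operator $\nabla(P_{r+\eta}-P_r)$ on bounded functions has norm at most $C\min(r^{-1/2},\eta r^{-3/2})$. This minimum is at most $\eta^{1/2}/r$, and its integral over $r>0$ is $4\eta^{1/2}$. The integral over $[t,t']$ in \eqref{diffq} contributes at most $C\eta^{1/2}/t$ to $\nabla w(t')$. Therefore
\[
\|\nabla w(t')-\nabla w(t)\|\le C\eta^{1/2}t^{-3/2}.
\]
These bounds do not depend on $\varepsilon$. By the Arzel\`a--Ascoli theorem, $\nabla u(\cdot,x)$ is continuously differentiable, and its derivative obeys the same bounds. Finally, $\Lip\partial_tu(t)\le C/t$ and $Lu=\partial_tu-h$.
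\end{proof}

We now use the dual representation. Define
\[
F^1_\alpha=c(\cdot,\alpha)+\beta(\cdot,\alpha)\cdot\nabla u,\qquad F^2_a=(\sigma a)\cdot\nabla u-g^*(a).
\]
Then $h=h^1+h^2$, where $h^1=\min_\alpha F^1_\alpha$ and $h^2=\max_aF^2_a$. By Lemma \ref{l:reg}, each of the functions $F=F^1_\alpha$ or $F=F^2_a$ satisfies
\begin{equation}\label{F}
\begin{gathered}
\|\nabla F(t)\|\le Ct^{-1/2},\qquad [\nabla F(t)]_{1/2}\le Ct^{-3/4},\qquad \|LF(t)\|\le Ct^{-1},\\
\|\partial_tF(t)\|\le Ct^{-1},\qquad \|\partial_tF(t')-\partial_tF(t)\|\le Ct^{-3/2}(t'-t)^{1/2}.
\end{gathered}
\end{equation}
Here $LF$ is taken in the sense of distributions. Its bound follows from \eqref{r2}, because for a smooth field $V$ the difference $L(V\cdot\nabla u)-V\cdot\nabla Lu$ involves only $\nabla u$ and $D^2u$.

In the next three proofs, $f$ stands for $h^2$ or for $-h^1$. In both cases $f$ is a bounded pointwise maximum of functions $F$ satisfying \eqref{F}. Its second derivatives are therefore controlled from below, and we recover two-sided bounds after averaging.

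\begin{lemma}\label{l:gen}
For $t,r,\tau\in(0,T]$, $k\in\{0,1\}$, and $m\in\{1,2\}$,
\[
G_\tau\big|D^k\partial_r^mP_rh(t)\big|\le C\,r^{1-m-k/2}\,t^{-1}\tau^{-1/2}.
\]
\end{lemma}
\begin{proof}
We suppress the argument $t$. The forward Kolmogorov equation gives
\[
P_\eta F-F=\int_0^\eta P_sLF\,ds\ge-C\eta/t .
\]
Since $P_\eta f\ge P_\eta F$ for every $F$, it follows that $P_\eta f-f\ge-C\eta/t$. Applying $P_r$, dividing by $\eta$, and letting $\eta\downarrow0$, we obtain $LP_rf\ge-C/t$. Hence
\[
|LP_rf|\le LP_rf+2C/t .
\]
One integration by parts and \eqref{k2} give
\[
|G_\tau LP_rf|\le C\tau^{-1/2}\|\nabla P_rf\|\le C\tau^{-1/2}t^{-1/2}.
\]
Thus $G_\tau|LP_rf|\le Ct^{-1}\tau^{-1/2}$. To conclude, write
\[
D^k\partial_r^mP_rf=D^kL^{m-1}P_{r/2}\,(LP_{r/2}f),
\]
apply \eqref{k1}, and use $G_\tau G_{r/2}=G_{r/2}G_\tau$.
\end{proof}

\begin{lemma}\label{l:breg}
Let $t,\delta,\tau\in(0,T]$ and $i\in\{1,2\}$. At the points of differentiability of $h^i(t)$, define
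\[
B^i(x)=\sup_{|y|\le K\delta}\big|h^i(t,x+y)-h^i(t,x)-y\cdot\nabla h^i(t,x)\big| .
\]
Then $G_\tau B^i\le C\delta^{3/2}t^{-3/4}\tau^{-1/2}$.
\end{lemma}
\begin{proof}
Fix such a point $x$. The function
\[
\psi(y)=\sup_F\{F(x)+y\cdot\nabla F(x)\}-f(x)-y\cdot\nabla f(x)
\]
is convex. By \eqref{F}, it differs from $f(x+y)-f(x)-y\cdot\nabla f(x)$ by at most $Ct^{-3/4}|y|^{3/2}$. Therefore $\psi(0)=0$ and $\nabla\psi(0)=0$, and so $\psi\ge0$.

Let $\eta=\sqrt d\,K\delta$. The ball $|y|\le K\delta$ lies in the convex hull of the points $\pm\eta\mathbf e_l$, where $\mathbf e_l$ are the coordinate vectors. On this ball, $\psi$ is thus at most the sum of its values at these points. The linear terms cancel in the sum, and we obtain
\[
B^i(x)\le\sum_{l=1}^d\big[f(x+\eta\mathbf e_l)+f(x-\eta\mathbf e_l)-2f(x)\big]+Ct^{-3/4}\delta^{3/2}.
\]
Apply $G_\tau$, which commutes with translations. The second differences of $G_\tau f$ are at most $\eta^2\|D^2G_\tau f\|\le C\delta^2\tau^{-1/2}t^{-1/2}$, and the assertion follows.
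\end{proof}

\begin{lemma}\label{l:time}
Suppose the intervals $I_n$, $n\in J$, have lengths at most $\delta$, and their union is $[t,t']$ with $t>0$. Then, for every $x$,
\[
\sum_{n\in J}\Big|\int_{I_n}h(s,x)\,ds-\delta_nh(s_n,x)\Big|\le C\frac{\delta^2}{t}+C(t'-t)\Big(\frac\delta t\Big)^{3/2}.
\]
\end{lemma}
\begin{proof}
Extend each $F(\cdot,x)$ from $[t,t']$ to a $C^1$ function on $\Rb$ which is affine on either side of this interval. Convolve it with an even mollifier of width $\delta$. By \eqref{F}, the result $\hat F$ satisfies
\[
|\hat F-F|\le C(\delta/t)^{3/2},\qquad |\hat F'|\le C/t,\qquad |\hat F''|\le\Lambda:=Ct^{-3/2}\delta^{-1/2}.
\]
Then $\hat f=\sup_F\hat F$ is within $C(\delta/t)^{3/2}$ of $f$ on $[t,t']$. It has Lipschitz constant $C/t$, and $\hat f''\ge-\Lambda$ as a distribution. Consequently, $\hat f''$ is a measure whose total variation on $(t,t')$ is at most $C/t+2\Lambda(t'-t)$. The error of the midpoint rule for $\hat f$ on $I_n$ is at most $\delta^2/8$ times the total variation of $\hat f''$ in the interior of $I_n$. Summation over $n$ completes the proof.
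\end{proof}

\section{Error Estimates on Small Intervals}\label{s:local}

Put $\tau_n=T-s_n$. The lengths $\delta_n$ increase with $n$, and
\begin{equation}\label{grid}
\delta_n\asymp\frac n{N^2},\qquad s_n\asymp\frac{n^2}{N^2},\qquad \frac{\delta_n^2}{s_n}\asymp\frac1{N^2},\qquad \tau_n\asymp\frac{N+1-n}N .
\end{equation}
From \eqref{F}, and from the boundedness of $h$ when $n=1$, we get
\begin{equation}\label{hcell}
\sup_{s\in I_n}\|h(s)-h(s_n)\|\le C\frac{\delta_n}{s_n},\qquad \int_{I_n}\Lip h(s)\,ds\le\frac CN .
\end{equation}

We compare the method with an auxiliary sequence, in which the exact risk accrued on $I_j$ is added at the single time $s_j$. With $s_{N+1}=T$, we define
\[
\bar h_j=\int_{I_j}h(s)\,ds,\qquad w_n=P_{s_n}\Phi+\sum_{j<n}P_{s_n-s_j}\bar h_j,\qquad n=1,\dots,N+1 .
\]
The error caused by this change on $I_j$ is
\[
q_j(t)=\int_{I_j}(P_{t-s_j}-P_{t-s})h(s)\,ds,\qquad t_j\le t\le T.
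\]
By \eqref{mild}, we have $w_{N+1}-u(T)=\sum_{j\le N}q_j(T)$, and for $n\le N$,
\begin{equation}\label{v}
v_n:=w_n-u(s_n)=\sum_{j<n}q_j(s_n)-\int_0^{\delta_n/2}P_rh(s_n-r)\,dr .
\end{equation}

\begin{lemma}\label{l:q}
If $t-s_j\ge\delta_j$, $\tau\in(0,T]$, and $k\in\{0,1\}$, then
\begin{gather*}
G_\tau|D^kq_j(t)|\le CN^{-2}\delta_j(t-s_j)^{-1-k/2}\tau^{-1/2},\\
\|\nabla q_j(t)\|+\|D^2q_j(t)\|\le CN^{-1}\delta_j(t-s_j)^{-3/2}.
\end{gather*}
\end{lemma}
\begin{proof}
For $s\in I_j$ we have $t-s\asymp t-s_j$. The second estimate follows from \eqref{k2} with $m=1$ and from \eqref{hcell}. For the first, we write
\[
q_j(t)=\int_{I_j}(P_{t-s_j}-P_{t-s})h(s_j)\,ds+\int_{I_j}(P_{t-s_j}-P_{t-s})\big(h(s)-h(s_j)\big)\,ds .
\]
The first integral is the error of a midpoint rule. It equals the integral over $I_j$ of $\partial_s^2P_{t-s}h(s_j)$ against a weight bounded by $\delta_j^2/8$. By Lemma \ref{l:gen} with $m=2$, it contributes at most $C\delta_j^3s_j^{-1}(t-s_j)^{-1-k/2}\tau^{-1/2}$. By \eqref{k1} and \eqref{hcell}, the second integral contributes at most $C\delta_j^3s_j^{-1}(t-s_j)^{-1-k/2}$. It remains to use \eqref{grid}.
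\end{proof}

The next lemma shows that $w_n$ falls short of $u(s_n)$ by about one half of the risk accrued in a step, even at the level of gradients.

\begin{lemma}\label{l:v}
We have $\|w_{N+1}-u(T)\|\le CN^{-3/2}$. For $n\le N$ and $\tau\in(0,T]$, the functions $v_n$ and $E_n=\nabla v_n+\frac{\delta_n}2\nabla h(s_n)$ satisfy
\[
\|\nabla v_n\|+\|D^2v_n\|\le CN^{-1}\delta_n^{-1/2},\qquad G_\tau|E_n|\le CN^{-2}\delta_n^{-1/2}\tau^{-1/2}.
\]
\end{lemma}
\begin{proof}
The midpoint rule underestimates integrals of convex functions. Hence
\begin{equation}\label{sum}
\sum_{j<n}\delta_j(s_n-s_j)^{-3/2}\le\int_{\delta_n/2}^\infty r^{-3/2}\,dr\le C\delta_n^{-1/2},\qquad n\le N .
\end{equation}
For $j<N$ we have $\tau_j\ge\frac32\delta_j$ and $q_j(T)=P_{\tau_j/3}\,q_j(T-\tau_j/3)$. Thus \eqref{k1} and Lemma \ref{l:q} give $\|q_j(T)\|\le CN^{-2}\delta_j\tau_j^{-3/2}$. By \eqref{sum} with $n=N$, these bounds add up to at most $CN^{-3/2}$. Moreover, $\|q_N(T)\|\le C\delta_N^{1/2}/N$, by \eqref{k2} and \eqref{hcell}. This proves the first assertion.

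By Lemma \ref{l:q} and \eqref{sum}, the sum in \eqref{v} satisfies both remaining bounds. The first two derivatives of the integral in \eqref{v} are bounded by
\[
C\int_0^{\delta_n/2}r^{-1/2}(s_n-r)^{-1/2}\,dr\le C(\delta_n/s_n)^{1/2}\le CN^{-1}\delta_n^{-1/2}.
\]
The part of $E_n$ not yet estimated is the gradient of
\begin{multline*}
\frac{\delta_n}2h(s_n)-\int_0^{\delta_n/2}P_rh(s_n-r)\,dr\\
=-\int_0^{\delta_n/2}\Big(\frac{\delta_n}2-r\Big)\partial_rP_rh(s_n)\,dr+\int_0^{\delta_n/2}P_r\big(h(s_n)-h(s_n-r)\big)\,dr .
\end{multline*}
To the first term we apply Lemma \ref{l:gen} with $k=m=1$. It justifies differentiation under the integral sign in $L^1_{\rm loc}$, and it gives the contribution $C\delta_n^{3/2}s_n^{-1}\tau^{-1/2}$. By \eqref{k1} and \eqref{hcell}, the gradient of the second term is at most $C\delta_n^{3/2}s_n^{-1}$. Finally, $\delta_n^{3/2}s_n^{-1}\asymp N^{-2}\delta_n^{-1/2}$.
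\end{proof}

We can now show that the dual step adds nearly the right amount of risk.

\begin{theorem}\label{t:local}
The residuals $R_n=M_{\delta_n}w_n-w_n-\bar h_n$ satisfy
\[
\sum_{n=1}^NG_{\tau_n}|R_n|(x)\le CN^{-3/2},\qquad x\in\Rb^d .
\]
\end{theorem}
\begin{proof}
Fix $n$, write $\delta=\delta_n$, and evaluate $u$, $h^i$, $B^i$, and $F$ at the time $s_n$. By \eqref{grid}, $\delta\le C/N$ and $\delta^{3/2}s_n^{-3/4}\le CN^{-3/2}$. Let $x$ be a point at which $h^1$ and $h^2$ are differentiable; almost every point has this property.

For $\theta=(\alpha,a)$, put $y=\frac\delta2V_\theta(x)$ and $\bar V=V_\theta(x+y)$, so that $|\delta\bar V-2y|\le C\delta^2$. The midpoint rule with \eqref{r1}, and Taylor's formula with Lemma \ref{l:v}, yield
\begin{align*}
u(x+\delta\bar V)-u(x)&=\delta\bar V\cdot\nabla u(x+y)+O(\delta N^{-3/2}),\\
v_n(x+\delta\bar V)-v_n(x)&=2y\cdot\nabla v_n(x)+O(\delta N^{-3/2}),
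\end{align*}
uniformly in $\theta$ and $x$. We add these equations and substitute $\nabla v_n=E_n-\frac\delta2\nabla h$. This gives
\begin{equation}\label{expand}
M_\delta w_n(x)-w_n(x)=\delta\inf_\alpha\sup_a\Psi(\alpha,a)+O\big(\delta|E_n(x)|+\delta N^{-3/2}\big),
\end{equation}
where, with $y$ depending on $(\alpha,a)$,
\[
\Psi(\alpha,a)=\big[F^1_\alpha(x+y)-y\cdot\nabla h^1(x)\big]+\big[F^2_a(x+y)-y\cdot\nabla h^2(x)\big].
\]

Let $\alpha_*$ attain the minimum in $h^1(x)$. The function $F^1_{\alpha_*}-h^1$ is nonnegative and vanishes at $x$, so $\nabla F^1_{\alpha_*}(x)=\nabla h^1(x)$. By \eqref{F}, the first bracket in $\Psi(\alpha_*,a)$ equals $h^1(x)+O(N^{-3/2})$, for every $a$. The second bracket is at most $h^2(x)+B^2(x)$, because $F^2_a\le h^2$.

In the same way, let $a_*$ attain the maximum in $h^2(x)$. For every $\alpha$, the second bracket in $\Psi(\alpha,a_*)$ equals $h^2(x)+O(N^{-3/2})$, and the first is at least $h^1(x)-B^1(x)$. Therefore
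\[
-B^1(x)-CN^{-3/2}\le\inf_\alpha\sup_a\Psi(\alpha,a)-h(x)\le B^2(x)+CN^{-3/2}.
\]
Together with \eqref{expand}, this shows that almost everywhere
\begin{equation}\label{R}
|R_n|\le C\delta_n\big(|E_n|+B^1+B^2+N^{-3/2}\big)+|\bar h_n-\delta_nh(s_n)| .
\end{equation}

We apply $G_{\tau_n}$ and sum over $n$. By Lemmas \ref{l:breg} and \ref{l:v}, the first term of \eqref{R} contributes at most
\[
C\sum_n\big(N^{-2}\delta_n^{1/2}+N^{-3/2}\delta_n\big)\tau_n^{-1/2}\le CN^{-2}\sum_n(N+1-n)^{-1/2}\le CN^{-3/2}.
\]
The last term of \eqref{R} is at most $CN^{-2}$ for $n=1$. We group the indices $n\ge2$ according to the values of $\lfloor\log_2n\rfloor$ and $\lfloor\log_2(N+1-n)\rfloor$. This gives at most $C\log(2N)$ blocks of consecutive indices. Within a block $J$, each of $\delta_n$, $t_{n-1}$, and $\tau_n$ varies by a bounded factor. In particular, all the operators $G_{\tau_n}$, $n\in J$, are dominated by $CG_\tau$ with $\tau=\max_{n\in J}\tau_n$. By Lemma \ref{l:time}, the block contributes at most $CN^{-2}+C\sum_{n\in J}\delta_nn^{-3/2}$. The total is at most
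\[
CN^{-2}\log(2N)+CN^{-2}\sum_{n\le N}n^{-1/2}\le CN^{-3/2}.\qedhere
\]
\end{proof}

\section{Convergence of the Dynamic Programming Recursion}\label{s:dp}

The residuals are small only on average, so stability in the supremum norm is not enough to add them up. We use the smoothing effect of the diffusion steps.

\begin{theorem}\label{t:main}
Under Assumption \ref{a:main}, the midpoint dual method \eqref{method} on the grid $t_n=T(n/N)^2$ satisfies
\[
\sup_{x\in\Rb^d}|\tilde u_N(x)-u(T,x)|\le CN^{-3/2},\qquad N\ge1 .
\]
The constant depends on $g$ and $\Phi$ only through their Lipschitz constants.
\end{theorem}
\begin{proof}
Put $\tilde w_n=P_{\delta_n/2}\tilde u_{n-1}$ for $n\le N$, and $\tilde w_{N+1}=\tilde u_N$. Then $\tilde w_1=w_1$, and
\[
\tilde w_{n+1}=P_{s_{n+1}-s_n}M_{\delta_n}\tilde w_n,\qquad w_{n+1}=P_{s_{n+1}-s_n}(w_n+\bar h_n).
\]
For the differences $e_n=\tilde w_n-w_n$, we obtain by induction
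\begin{equation}\label{e}
e_n=\sum_{j<n}P_{s_n-s_j}(Q_j+R_j),\qquad Q_j=M_{\delta_j}(w_j+e_j)-M_{\delta_j}w_j-e_j .
\end{equation}
The functions $e_n$, $Q_n$, and $R_n$ are bounded. By \eqref{M},
\[
|Q_n(x)|\le\sup_{|y|\le K\delta_n}|e_n(x+y)-e_n(x)| .
\]
Since $s_n-s_j\ge\delta_n/2$ for $j<n\le N$, we may use \eqref{k3} in \eqref{e}:
\[
|Q_n|\le C\delta_n\sum_{j<n}(s_n-s_j)^{-1/2}\,G_{s_n-s_j}\big(|Q_j|+|R_j|\big).
\]
Fix $x$, and set $\pi_n=G_{\tau_n}|Q_n|(x)$ and $\varepsilon_n=G_{\tau_n}|R_n|(x)$. The semigroup property of $G$ yields
\[
\pi_n\le C\delta_n\sum_{j<n}(s_n-s_j)^{-1/2}(\pi_j+\varepsilon_j).
\]
The function $r^{-1/2}e^{-\lambda r}$ is convex, and therefore
\[
\sum_{n=j+1}^N\delta_n(s_n-s_j)^{-1/2}e^{-\lambda(s_n-s_j)}\le\int_0^\infty r^{-1/2}e^{-\lambda r}\,dr\le2\lambda^{-1/2}.
\]
For a large $\lambda$, independent of $N$, it follows that
\[
\sum_ne^{-\lambda s_n}\pi_n\le\tfrac12\sum_ne^{-\lambda s_n}(\pi_n+\varepsilon_n).
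\]
Thus $\sum_n\pi_n\le C\sum_n\varepsilon_n$. By \eqref{e}, \eqref{k1}, and Theorem \ref{t:local},
\[
|e_{N+1}(x)|\le C\sum_n(\pi_n+\varepsilon_n)\le CN^{-3/2}.
\]
The first assertion of Lemma \ref{l:v} completes the proof.
\end{proof}

\begin{remark}
Suppose each $P_t$ in \eqref{method} is replaced by a Markov kernel whose error on $1$-Lipschitz functions is at most $\varepsilon$. Then the result changes by at most $CN\varepsilon$. Indeed, all steps are nonexpansive in the supremum norm. The exact iterates are uniformly Lipschitz, by the proof of Proposition \ref{p:coh} and the standard bound $\Lip P_tf\le e^{Ct}\Lip f$.
\end{remark}

\section{The Order Barrier}\label{s:barrier}

In this section we consider risk evaluation with constant $b$ and $\sigma$ and a positively homogeneous $g$. Then
\[
M_\delta f(x)=\max_{a\in A}f(x+\delta\sigma a),
\]
which is the exact flow of the equation $\partial_tu=g(\sigma^\top\nabla u)$. A \emph{method with $N$ decision dates} is any composition
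\begin{equation}\label{class}
\Sc=P_{\eta_N}M_{\delta_N}P_{\eta_{N-1}}\cdots M_{\delta_1}P_{\eta_0},\qquad \eta_i\ge0,\quad \delta_i\ge0,\quad \sum_{i=0}^N\eta_i=T .
\end{equation}
The weights $\delta_i$ are now arbitrary and need not add up to $T$. The worst-case error of the method is
\[
\Ec(\Sc)=\sup_{\Lip\Phi\le1}\|\Sc\Phi-u(T)\| .
\]
A shift of the normal distribution gives, for $\eta>0$,
\begin{equation}\label{tilt}
M_\delta P_\eta f(x)=\max_{a\in(\delta/\eta)A}\Eb\Big[f(x+b\eta+\sigma W_\eta)\exp\Big(a\cdot W_\eta-\frac\eta2|a|^2\Big)\Big].
\end{equation}
Thus the method of \cite{RY} is $(M_{T/N}P_{T/N})^N$. Like \eqref{method}, it belongs to the class \eqref{class}.

We shall find a solution which every method of this class damps too strongly. We begin on the line. Fix $\gamma>0$. Let $P^0_t$ be the semigroup of the standard Brownian motion, and let $M^0_\delta f(x)=\max_{|y|\le\gamma\delta}f(x+y)$. Let $\Kc$ be the set of even, $2\pi$-periodic Lipschitz functions which are nonincreasing on $[0,\pi]$. We write $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ for the norm and the scalar product of $L^2(0,\pi)$, and put
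\[
Jf(x)=-e^{-\gamma x}f'(x),\qquad 0<x<\pi .
\]
From now on, the constants $C$ and $c_0>0$ may also depend on $\gamma$.

\begin{lemma}\label{l:damp}
The operators $M^0_\delta$ and $P^0_\eta$ map $\Kc$ into itself. For $f\in\Kc$, $\delta\ge0$, and $\eta\in[0,T]$,
\[
\|JM^0_\delta f\|_2\le e^{-\gamma^2\delta}\|Jf\|_2,\qquad \|JP^0_\eta f\|_2\le\exp\Big(\frac{\gamma^2-1}2\,\eta-c_0\eta^{5/2}\Big)\|Jf\|_2 .
\]
\end{lemma}
\begin{proof}
On $[0,\pi]$ we have $M^0_\delta f(x)=f((x-\gamma\delta)^+)$, which gives both assertions about $M^0_\delta$. The function $-f'$ is odd and $2\pi$-periodic, so $P^0_t$ acts on it as the Dirichlet heat semigroup of $(0,\pi)$. This semigroup preserves nonnegativity, and hence $P^0_t$ preserves $\Kc$.

Let $\eta>0$ and $z(t)=e^{(1-\gamma^2)t/2}JP^0_tf$. This function is nonnegative and continuous in $t\ge0$ with values in $L^2$. For $t>0$ it is smooth, vanishes at $0$ and $\pi$, and satisfies
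\[
z_t=\tfrac12z_{xx}+\gamma z_x+\tfrac12z .
\]
Write $z=\mu(t)\sin x+\zeta$, with $\langle\zeta,\sin\rangle=0$. Then $\mu\ge0$, and the sine expansion shows that $\|\zeta\|_2\le\frac12\|\zeta_x\|_2$. Consequently,
\begin{equation}\label{energy}
\frac d{dt}\|z\|_2^2=\|z\|_2^2-\|z_x\|_2^2=\|\zeta\|_2^2-\|\zeta_x\|_2^2\le-\tfrac34\|\zeta_x\|_2^2 .
\end{equation}

We show that the boundary condition prevents $\zeta$ from staying small. Testing the equation with $\sin x$ gives $\frac\pi2\mu'=-\gamma\langle\zeta,\cos\rangle$, so $|\mu'|\le C\|\zeta_x\|_2$. The equation itself reads
\begin{equation}\label{zeta}
\gamma\mu\cos x=\zeta_t+\mu'\sin x-\tfrac12\zeta_{xx}-\gamma\zeta_x-\tfrac12\zeta .
\end{equation}
Fix a smooth $\chi\ge0$ with compact support in $(0,1)$ and integral one, and let $\ell=(\eta/T)^{1/2}\le1$. We multiply \eqref{zeta} by $\chi(t/\eta)\chi(x/\ell)$ and integrate. In the terms with $\zeta_t$ and $\zeta_{xx}$ we integrate by parts once, which produces factors of size $\ell^{-2}$ and $\ell^{-1}$. Since $\zeta(t,0)=0$,
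\[
\sup_{0\le x\le\ell}|\zeta|\le\int_0^\ell|\zeta_x|\,dx\le\ell^{1/2}\|\zeta_x\|_2 .
\]
We obtain
\[
\gamma\ell\cos(1)\int_0^\eta\mu(t)\chi(t/\eta)\,dt\le C\ell^{-1/2}\int_0^\eta\|\zeta_x\|_2\,dt .
\]
By \eqref{energy}, $\|z(\eta)\|_2\le\|z(t)\|_2\le C(\mu(t)+\|\zeta_x(t)\|_2)$ for $t\le\eta$. Integrating against $\chi(t/\eta)$ and using the Cauchy--Schwarz inequality, we get
\[
\eta\|z(\eta)\|_2\le C\ell^{-3/2}\eta^{1/2}\Big(\int_0^\eta\|\zeta_x\|_2^2\,dt\Big)^{1/2}.
\]
The last integral is thus at least $\eta^{5/2}\|z(\eta)\|_2^2/C$. Now \eqref{energy} gives
\[
\|z(0)\|_2^2\ge(1+\eta^{5/2}/C)\,\|z(\eta)\|_2^2 .
\]
As $\eta\le T$, this implies the assertion.
\end{proof}

\begin{theorem}\label{t:barrier}
Consider risk evaluation in any dimension $d$, with a constant $b$ and a constant invertible $\sigma$. Let $g$ be convex, positively homogeneous, and not linear. Then there are constants $c_0,C>0$ such that, for all $N\ge1$,
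\[
c_0N^{-3/2}\le\inf_\Sc\Ec(\Sc)\le CN^{-3/2},
\]
where the infimum is over all methods \eqref{class} with $N$ decision dates.
\end{theorem}
\begin{proof}
The upper bound is Theorem \ref{t:main}. For the lower bound, fix $\Sc$, and write $\Ec=\Ec(\Sc)$ and $T'=\sum_i\delta_i$. By homogeneity, the error for any Lipschitz $\Phi$ is at most $\Ec\Lip\Phi$.

The set $A$ is not a singleton. Hence a unit vector $\mathbf e$ exists such that
\[
\{a\cdot\mathbf e:a\in A\}=[\bar a-\gamma,\bar a+\gamma],\qquad\gamma>0 .
\]
Consider costs $\Phi(x)=\phi(\xi)$, where $\xi=\mathbf e\cdot\sigma^{-1}x$, and put $\bar b=\mathbf e\cdot\sigma^{-1}b$. All our operators commute with translations, so
\begin{equation}\label{reduce}
\Sc\Phi(x)=\Sc^0\phi(\xi+\bar bT+\bar aT'),\qquad u(T,x)=u^0(T,\xi+\bar bT+\bar aT).
\end{equation}
Here $\Sc^0$ is \eqref{class} formed with $P^0$ and $M^0$, and $u^0$ solves
\[
\partial_tu^0=\tfrac12u^0_{\xi\xi}+\gamma|u^0_\xi|,\qquad u^0(0)=\phi .
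\]
For $\phi(\xi)=\pm\xi$ the errors are $|(\gamma\pm\bar a)(T'-T)|$. Therefore $|T'-T|\le C\Ec$.

Next, let $\phi$ be the even $2\pi$-periodic function with
\[
\phi(\xi)=\frac{e^{\gamma\xi}(\cos\xi-\gamma\sin\xi)}{1+\gamma^2},\qquad 0\le\xi\le\pi .
\]
On this interval $\phi'=-e^{\gamma\xi}\sin\xi$. Hence $\phi\in\Kc\cap C^2(\Rb)$ and $J\phi=\sin$. A direct calculation gives
\[
\tfrac12\phi''+\gamma|\phi'|=-\lambda\phi,\qquad\lambda=\tfrac12(1+\gamma^2),
\]
so that $u^0(t)=e^{-\lambda t}\phi$. By \eqref{reduce} and the bound on $T'-T$,
\[
\|\Sc^0\phi-e^{-\lambda T}\phi\|\le C\Ec .
\]
Integration by parts shows that $|\langle Jf,\sin\rangle|\le C\|f\|$ for every bounded Lipschitz $f$. We use this on the left, and the Cauchy--Schwarz inequality and Lemma \ref{l:damp} on the right, to obtain
\[
\frac\pi2e^{-\lambda T}-C\Ec\le\langle J\Sc^0\phi,\sin\rangle\le\frac\pi2e^{-\lambda T}\exp\Big(\gamma^2(T-T')-c_0\sum_{i=0}^N\eta_i^{5/2}\Big).
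\]
By Jensen's inequality, $\sum_i\eta_i^{5/2}\ge T^{5/2}(N+1)^{-3/2}$. With new constants, we arrive at
\[
1-C\Ec\le\exp\big(C\Ec-c_0N^{-3/2}\big).
\]
If $C\Ec>\frac12$, there is nothing to prove. Otherwise, taking logarithms gives $3C\Ec\ge c_0N^{-3/2}$.
\end{proof}

\begin{remark}
The lower bound uses three terminal costs, which depend neither on $N$ nor on the method. It concerns the class \eqref{class} only. It makes no assertion about random or state-dependent dates, or about monotone schemes of other forms.
\end{remark}

\section{Application to Portfolio Risk}\label{s:app}

Let $X$ be the vector of log-prices in a Black--Scholes market with an invertible volatility matrix. Let $\Phi$ be the loss on a portfolio of long and short European puts maturing at $T$; it is Lipschitz in the log-prices. Take any coherent driver, such as $g(z)=\gamma|z|$ or $g(z)=\gamma\sum_i|z_i|$. Define
\[
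\Delta_1=\frac T{2N^2},\quad\omega_1=2,\qquad \Delta_n=\frac{2T(n-1)}{N^2},\quad\omega_n=\frac{2n-1}{2n-2}\quad(n\ge2).
\]
Thus $\Delta_n=s_n-s_{n-1}$, with $s_0=0$, and $\omega_n=\delta_n/\Delta_n$. By \eqref{tilt}, the method \eqref{method} starts from $\hat u_0=\Phi$ and computes, for $n=1,\dots,N$,
\[
\hat u_n(x)=\max_{a\in\omega_nA}\Eb\Big[\hat u_{n-1}(x+b\Delta_n+\sigma W_{\Delta_n})\exp\Big(a\cdot W_{\Delta_n}-\frac{\Delta_n}2|a|^2\Big)\Big].
\]
It ends with the ordinary expectation $\tilde u_N=P_{\delta_N/2}\hat u_N$, where $\delta_N=T(2N-1)/N^2$.

This is the recursion of \cite{RY} with three changes: the steps are graded, the dual set is scaled by $\omega_n$, and a risk-neutral half step is added. The result is no longer guaranteed to be a lower bound on the risk. In exchange, $O(\varepsilon^{-2/3})$ steps suffice for the accuracy $\varepsilon$, against $O(\varepsilon^{-2})$ from the estimate in \cite{RY}. For a nonlinear driver, Theorem \ref{t:barrier} shows that no method in the class \eqref{class} can guarantee this accuracy for all $1$-Lipschitz costs with a number of dates of smaller order.

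\end{document}
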